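# Algorithms for the Quota Traveling Salesman Problem Beyond Tree Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Quota Traveling Salesman Problem a salesman has to collect a prescribed weight along a tour of minimum length. The known ratio 2 for symmetric metrics comes from doubling a tree, and so does the Lagrangian-multiplier-preserving (LMP) ratio 2 for the prize-collecting problem on which it rests. We improve both. For every fixed $\varepsilon>0$ we give a deterministic polynomial time LMP $(1+\ln 2+\varepsilon)$-approximation for the metric Prize-Collecting TSP, measured against the integral optimum. From it we derive a deterministic $1.953$-approximation for the metric Quota TSP with arbitrary nonnegative weights, which also covers any fixed number of salesmen with prescribed endpoints. As an application, the homing On-Line Quota TSP has a deterministic polynomial time $2.953$-competitive algorithm in general metric spaces.

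## 1 Introduction

Suppose that a salesman knows how much he can sell in each city, and may go home as soon as his sales reach a given quota. Finding his shortest route is the Quota Traveling Salesman Problem (QTSP); with unit sales it is called $k$-TSP. In a close relative, the Prize-Collecting TSP (PCTSP), there is no quota, but he pays a penalty for each city that he skips. In both problems he must choose the cities as well as the route. Christofides' argument then breaks down, since an optimal tour need not visit the odd vertices of the tree he has chosen.

Awerbuch, Azar, Blum and Vempala [4] obtained a polylogarithmic ratio for QTSP. For $k$-TSP, later work reached $2+\varepsilon$ [1] and, in 2005, Garg's ratio 2 [13], which a December 2026 paper still reports as the best known [22]. Chaudhuri, Godfrey, Rao and Talwar [11] treated paths. These algorithms rest on the LMP 2-approximation of Goemans and Williamson [15]. An algorithm for PCTSP is an *LMP $\alpha$-approximation* if its length plus $\alpha$ times its penalty is at most $\alpha$ times the optimum. Better ratios are known for the plain sum of length and penalty [6, 18, 23], but it is the LMP form that is used to enforce a quota. For trees, Gholami, Hajiaghayi, Jabbarzade, Mahdavi and Yun [14] recently obtained an LMP ratio below 2 and a ratio $1.94281$ for $k$-MST. This does not improve $k$-TSP, because the tree must still be turned into a tour.

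Ausiello, Demange, Laura and Paschos [3] introduced the on-line problem, OL-QTSP, in which requests appear over time. They proved that the best deterministic competitive ratio is 2 when computation is unlimited, and asked for a good polynomial time algorithm. Their method turns an $r$-approximation into a $2r$-competitive algorithm. A routine change of the waiting rule gives $1+r$, so tree doubling stops at 3.

In this paper we go past all three bounds. Let
$$\beta=\frac{(1+\ln 2)(3-\ln 2)}{2}=1.9529\ldots$$
For every fixed $\varepsilon>0$, in symmetric metrics, we obtain deterministic polynomial time algorithms with

- LMP ratio $1+\ln2+\varepsilon$ for PCTSP (Theorem 1),
- approximation ratio $\beta+\varepsilon$ for QTSP (Theorem 2),
- competitive ratio $1+\beta+\varepsilon$ for the homing OL-QTSP (Theorem 3).

The main idea is that every tour splits, almost for free, into closed walks that are *tame*: no subwalk is much longer than its diameter. We show that one can optimize almost exactly over tame walks in any metric, although they may contain arbitrarily many cities. Such walks can then replace doubled edges.

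Several ingredients are borrowed. Tame walks play the role of restricted Steiner components [8]. The constant $1+\ln2$ arises as in Zelikovsky's relative greedy method [20], and components are sampled from a linear program in [9]. Dynamic programming over distance cuts is due to Blum et al. [7], and our recursion follows the pattern of Traub, Vygen and Zenklusen [19]. Our elimination of cities is related to the algorithm of Dezfuli, Friggstad, Post and Swamy [12]. Belgi and Nutov [5] also update scores by prices that are small on every short tour. Finally, [14] keeps part of an LMP saving at a quota by buying pieces of a solution and completing them with a pruned forest. Section 2 has the same plan, and its first lemma is a variant of the pruning arguments in [13–15].

The paper is organized as follows. Section 2 passes from prizes to quotas in spaces of small radius. Section 3 removes the restriction on the radius and solves the tame case. Section 4 gives the LMP algorithm and the off-line results. Section 5 treats the on-line problem, and Section 6 lists some open questions.

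### 1.1 Statement of the problem

Let $(V,d)$ be a symmetric metric space with $n$ points, rational distances and origin $o$. A *walk* $W$ is a sequence of points, and $c(W)$ is its length. A *tour* is a closed walk through $o$. We identify a connected Eulerian multigraph containing $o$ with a tour. For a function $f$ on $V$, we write $f(W)$ for its sum over the distinct points of $W$.

Given weights $w\ge0$ and a quota $Q\le w(V)$, QTSP asks for a shortest tour $T$ with $w(T)\ge Q$. Weights are written in binary and may be scaled to integers. Given prizes $\pi\ge0$, the *profit* of $T$ is $\pi(T)-c(T)$.

In OL-QTSP each request has a release time, a point and a weight, and is revealed at its release time. A server of unit speed starts at $o$, must serve released requests of total weight at least $Q$, and must return to $o$. Its completion time is compared with the off-line optimum $Z^*$. As usual, computation does not delay the server.

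In all lemmas, distances between distinct points are positive integers and $b$ is an integer budget. An algorithm is *efficient* if its time is polynomial in the input size and $b$. We remove these conventions in Section 4.3. The notation $O(\cdot)$ hides absolute constants unless we say otherwise.

An *$\alpha$-Lagrangian algorithm* is an efficient algorithm that, given $\pi$ and $b$, returns a tour of profit at least $\pi(T^*)-\alpha b$ for every tour $T^*$ with $c(T^*)\le b$. For rational $\alpha\in[1,2]$ we put
$$\alpha^*=\frac{\alpha(4-\alpha)}2=2-\frac{(2-\alpha)^2}2 .$$

## 2 Metric spaces of small radius

Let $\rho=\max_v d(o,v)$; we may assume $\rho>0$. The results of this section hold in every metric, with an additive error $O(\rho)$.

### 2.1 Completing a partial tour

Fix prizes $\pi$. We use the growth procedure of [15].

**Algorithm 1 (Grow Clusters (GC))** *Initially every point is a cluster, $F=\emptyset$, and all variables $z_S$ are zero. A cluster $S\not\ni o$ is active if $4\sum_{S'\subseteq S}z_{S'}<\pi(S)$, and dead if equality holds. Every active cluster raises $z_S$ at unit speed. When an edge $uv$ between two clusters satisfies $\sum_{S:|S\cap\{u,v\}|=1}z_S=d(u,v)$, add it to $F$ and merge the clusters. Stop when no cluster is active.*

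A *dead cluster* will mean any set that was dead at some moment. The procedure lasts at most time $\rho$. Indeed, if a cluster is active at time $s$, one of its points $v$ has been in active clusters throughout $[0,s]$, and so $s\le d(o,v)$.

Put $p(U)=4\sum_{S\cap U\ne\emptyset}z_S$ and $\Phi=\pi(V)-p(V)$. Summing over the maximal clusters contained in $V\setminus U$ gives
$$\pi(U)\le\Phi+p(U), \tag{1}$$
with equality if $V\setminus U$ is a union of dead clusters. We apply $p$ to a tour through its set of points. A tour crosses at least twice every cluster $S\not\ni o$ that it meets. Hence, for every tour $T$ and point $u$,
$$p(T)\le2c(T),\qquad p(\{u\})\le4\rho. \tag{2}$$

For $D\ni o$, obtain $F_D$ from $F$ by deleting every edge that merged two clusters both meeting $D$. Given also a point $u$, start from $U=V$ and prune as follows. While some dead cluster $S$ meets $U$, misses $D\cup\{u\}$, and is left by at most one edge of the induced forest $F_D[U]$, remove $S$ from $U$. Denote the final forest $F_D[U]$, with vertex set $U$, by $F(D,u)$.

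**Lemma 1.** *(a) The forest $F(D,u)$ contains $D\cup\{u\}$, and each of its trees meets this set.*

*(b) We have $\pi(U)-2c(F(D,u))\ge\Phi+p(D)-4\rho$. The last term can be omitted if $u=o$.*

*(c) The forest $F(D,u)$ contains both $F(D,o)$ and $F(D\cup\{u\},o)$.*

*Proof.* (a) By induction on the mergers, a cluster missing $D$ is connected in $F_D$, and in a cluster meeting $D$ every tree of $F_D$ meets $D$. Final clusters missing $D\cup\{u\}$ are pruned entirely. Removing a set left by at most one edge cannot disconnect another point from $D\cup\{u\}$.

(b) Fix a time. Take the current clusters meeting $U$ as nodes, and the edges of $F(D,u)$ between them as edges. This graph is a forest. No path in it joins two nodes meeting $D$, because the last edge of that path to enter $F$ would not belong to $F_D$. The number of edges is therefore at most the number of nodes missing $D$.

Inactive nodes missing $D$ are dead, so they have degree at least two, except possibly the one containing $u$. If $k$ active nodes miss $D$, the degrees of all active nodes thus sum to at most $2k+2$, and to at most $2k$ when $u=o$. Integrating over time gives $2c(F(D,u))\le p(U)-p(D)+4\rho$. Now use equality in (1).

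(c) Pruning never removes a point of a set to which no pruning step applies. The vertex sets of both smaller forests have this property for $(D,u)$, since $F_{D\cup\{u\}}\subseteq F_D$. □

By (1), (2) and Lemma 1(b), doubling $F(\{o\},o)$ is a 2-Lagrangian algorithm.

### 2.2 From prizes to a quota

**Lemma 2.** *An $\alpha$-Lagrangian algorithm yields an efficient algorithm that, given $w$ and $b$, returns a tour of length at most $\alpha^*b+O(\rho)$ whose weight is at least that of every tour of length at most $b$.*

*Proof.* Let $T^*$ be a heaviest tour of length at most $b$. Run the given algorithm with prizes $\lambda w$, taking the trivial tour for $\lambda=0$. If the tour for $\lambda=2b+1$ has length at most $\alpha b$, return it; its weight is at least $w(T^*)$ because weights are integers.

Otherwise bisection finds $\lambda_1<\lambda_2$ with $(\lambda_2-\lambda_1)w(V)\le\rho$, whose tours satisfy $c(T_1)\le\alpha b<c(T_2)$. In particular $w(T_2)\ge w(T^*)$. Run GC with $\pi=\lambda_2w$, and put
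$$G(T)=p(T)-c(T),\qquad \Theta=\pi(T^*)-\Phi .$$
By (1) and (2),
$$\Theta\le2b,\qquad G(T_i)\ge\Theta-\alpha b-\rho\quad(i=1,2). \tag{3}$$

We use the following *rotation argument*. Suppose the steps of a cyclic sequence have positive lengths with sum $L$ and real values with sum $X$. Start just after a minimum of the partial sums of $\text{value}-(X/L)\cdot\text{length}$. Then every prefix of length $xL$ has value at least $xX$. To *close* a run of consecutive steps of a walk, visit their end points in order, starting and finishing at $o$. This adds at most $2\rho$ to its length.

*Step 1: from $T_1$ to $T_2$.* For each cluster $S$ met by $T_1$, assign $4z_S$ to one step ending in $S$. The value of a step is its assigned amount minus its length. Rotate, and put $a=(2-\alpha)/2$. By (3), the closure $D$ of a prefix of length $x\,c(T_1)$ with $x\ge a$ satisfies
$$G(D)\ge x(\Theta-\alpha b)-3\rho\ge\Theta-\bigl(2-x(2-\alpha)\bigr)b-3\rho\ge\Theta-\alpha^*b-3\rho .$$
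Shorten the prefix one step at a time while $x\ge a$ remains true, and call the last closure $A$. If $T_1$ is trivial, take $A=T_1$. We have $c(A)\le a\alpha b+4\rho$. Since $\alpha(1+a)=\alpha^*$,
$$G(A+T_2)\ge G(T_2)-c(A)\ge\Theta-\alpha^*b-5\rho .$$

Next assign values to the steps of $T_2$ in the same way, using only clusters that $A$ misses. Rotate, and add to $A$ the closures of longer and longer prefixes. Each resulting tour has $G\ge\min\{G(A),G(A+T_2)\}-2\rho$.

We now have tours $D_0=T_1,D_1,\dots,D_N$ with $G(D_i)\ge\Theta-\alpha^*b-7\rho$. Consecutive point sets differ by at most one point, and $D_N$ visits all points of $T_2$.

*Step 2: completing the tours.* Call a tour *good* if its profit is at least $\pi(T^*)-\alpha^*b-21\rho$. Let $H_i$ be $D_i$ plus two copies of $F(D_i,o)$. For $i<N$, let $D$ be the set of points common to $D_i$ and $D_{i+1}$, and let $u$ be the point in which they differ, or $o$ if there is none. Let $H_i'$ be $H_i$ plus a round trip from $o$ to $u$. Let $H_i''$ be $D_i$ plus this round trip and two copies of $F(D,u)$.

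By Lemma 1 and (2), all three are tours of profit at least $\Phi+G(D_i)-10\rho$. They are therefore good with $4\rho$ to spare, and so is $T_1$. By Lemma 1(c), $H_i''$ visits every point of $H_{i+1}$.

The passages from $T_1$ to $H_0$ and from $H_i'$ to $H_i''$ add doubled trees, each touching the earlier tour. We refine each passage. List the Euler tours of these trees in one cyclic sequence of steps. Assign the prize of each new point to one step ending there, subtract the lengths, and rotate. A prefix consists of whole Euler tours and at most two partial ones, which we close. Adding it to the earlier tour gives a profit at most $4\rho$ below the smaller of the two profits at the ends of the passage.

Altogether we obtain a polynomially long sequence of good tours. It starts with $T_1$ and ends with weight at least $w(T^*)$, and each member visits at most one point missed by its predecessor.

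If $w(T_1)\ge w(T^*)$, then $T_1$ suffices. Otherwise let $H$ be the predecessor of the first member of weight at least $w(T^*)$. Since $H$ is good and $\pi(H)<\pi(T^*)$, its length is at most $\alpha^*b+21\rho$. One round trip raises its weight to at least $w(T^*)$. The algorithm tries every member with every round trip, and returns the heaviest result of length at most $\alpha^*b+23\rho$. □

## 3 General metric spaces

A walk is *$K$-tame* if every contiguous subwalk $W$ satisfies $c(W)\le K\operatorname{diam}(W)$. A *system* is a list of walks, and its *ends* are the pairs of their first and last points. Its length is the total length, and its weight counts each visited point once. It is $K$-tame if all its walks are.

Consider either the class of all systems or the class of $K$-tame systems. A *$(j,\gamma)$-algorithm* for the class is an efficient algorithm that receives $w$, $b$ and at most $j$ pairs of ends. Whenever the class contains systems with these ends and length at most $b$, it returns a system with these ends, of length at most $\gamma b$, and at least as heavy as each of them. The output need not belong to the class.

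### 3.1 A constant factor

For $N\subseteq V$, *contracting* $N$ means making it the origin and using the distances $\min\{d(u,v),\,d(u,N)+d(v,N)\}$. A system with ends in $N$ becomes a tour of no greater length. Conversely, a tour of the contracted space expands to a multigraph of the same length. In this multigraph every component meets $N$, and every degree outside $N$ is even.

Let $N$ be the set of ends. Discard the points farther than $b$ from $N$, contract $N$, and apply Lemma 2 with $\alpha=2$. Double the expanded multigraph and splice it into the direct edges between paired ends. For all systems and every $j$, this is a $(j,\gamma_0)$-algorithm with $\gamma_0$ an absolute constant.

### 3.2 A recursive algorithm

**Lemma 3.** *Fix $j$, $K$ and $\varepsilon>0$.*

*(i) There is a $(j,1+\varepsilon)$-algorithm for $K$-tame systems.*

*(ii) An $\alpha$-Lagrangian algorithm yields a $(j,\alpha^*+\varepsilon)$-algorithm for all systems.*

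*Proof.* Let $\tau=1$ in (i) and $\tau=\alpha^*+\varepsilon$ in (ii). Let $\kappa$ be the reciprocal of a large integer depending only on $K$ and $\varepsilon$. Put
$$h=1+\lceil\log_{4/3}(2j)\rceil,\qquad J=j+8jh/\kappa .$$
We show that a $(J,\gamma)$-algorithm, with $\gamma\ge1$, yields a $(j,\gamma')$-algorithm with
$$\gamma'=\max\Bigl\{\tau,\ \gamma-(\gamma-1)\frac{\kappa}{16h}\Bigr\}. \tag{4}$$
This suffices. Under iteration of $j\mapsto J$, the values $h_i$ satisfy $h_{i+1}\le h_i+O(\log(h_i/\kappa))$. For fixed $j$ and $\kappa$ this gives $h_i=O(i\log i)$, so $\sum_i1/h_i$ diverges. A constant number of applications of (4), starting from $\gamma_0$, therefore gives the factor $\max\{\tau,1+\varepsilon\}$.

*The dynamic program.* For every nonempty set $U$ of at most $2j$ points, consider the chain formed by $\emptyset$ and the sets $X(s)=\{v:d(v,U)\le s\}$. For each set $X$ of the chain, each list of at most $J$ pairs of ends and each length up to $\gamma b$, we store the system found so far with the greatest weight inside $X$. For $\emptyset$ we store the empty system.

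To form a candidate for $X$, take a system stored for a smaller set $X'$. Take also an output of the $(J,\gamma)$-algorithm with weights set to zero outside $X\setminus X'$, for any ends and any budget up to $b$. Join the walks of the two systems by single edges, in every possible way, into at most $J$ walks. There are polynomially many candidates.

Fix a system $P$ of the class, of length $c\le b$; the case $c=0$ is trivial. Let $P[X]$ consist of its maximal subwalks inside $X$. Suppose that $\emptyset=X_0\subset\dots\subset X_r=V$ belong to the chain, and that every $P[X_i]$ and $P[X_i\setminus X_{i-1}]$ has at most $J$ walks. Let $E$ be the set of edges of $P$ between different layers $X_i\setminus X_{i-1}$.

Both classes are closed under taking subwalks, and the layers are disjoint. By induction on $i$, the table contains a system with the ends of $P$, weight at least $w(P)$, and length at most
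$$c(E)+\gamma\,(c-c(E)). \tag{5}$$

Put $\Delta=\kappa c/j$. Cut each walk of $P$ into *arcs*, ending an arc at the first point at distance at least $\Delta$ from its start. Such arcs are *complete*. Each walk also has a final incomplete arc, possibly a single point. We distinguish three cases.

**Case 1: the edges of length at least $\Delta$ have total length at least $\kappa c$.** There are at most $j/\kappa$ of them, and deleting them leaves at most $J$ walks. The transition from $\emptyset$ to $V$ gives (5) with these edges as $E$, which proves (4).

**Case 2: there are at least $j$ complete arcs.** Choose $j$ of them and consider their $2j$ endpoints, with multiplicity. Put $\delta=\Delta/(2h)$. We group the endpoints by ball growing [17].

Pick a remaining endpoint $x$. Let $i\ge0$ be least such that the number of remaining endpoints within $(i+1)\delta$ of $x$ is at most $4/3$ times the number within $i\delta$. Then $i<h$. Make the endpoints within $i\delta$ a group, discard the others within $(i+1)\delta$, and repeat.

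Groups have diameter less than $\Delta$ and are more than $\delta$ apart. At most $j/2$ endpoints are discarded, so at least $j/2$ arcs join different groups. By selecting each group with probability $1/2$, we see that some union $U$ of groups contains exactly one endpoint of at least $j/4$ of these arcs.

For this $U$, let $\nu(s)$ count the edges of $P$ crossing $X(s)$. Then $\nu(s)\ge j/4$ on $[0,\delta]$, and $\int_0^\delta\nu(s)\,ds\le c$. Call $s\in[0,\delta]$ *light* if $\nu(s)\le2c/\delta=4jh/\kappa$. The light values have measure at least $\delta/2$.

Use as subchain $\emptyset$, $V$ and the sets $X(s)$ with $s$ light. Each set or layer is crossed by at most $8jh/\kappa$ edges, so the bound of $J$ walks holds. Moreover,
$$c(E)\ge\int_{s\text{ light}}\nu(s)\,ds\ge\frac{j\delta}8=\frac{\kappa c}{16h}.$$
Thus (5) proves (4).

**Case 3: neither of the above holds.** There are at most $2j$ arcs, and the last edges of the complete ones have total length at most $j\Delta+\kappa c=2\kappa c$. Without these edges every arc has diameter at most $2\Delta$. If $P$ is $K$-tame, it follows that $c\le(4K+2)\kappa c$, which is impossible for small $\kappa$. This proves (i).

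For (ii), shortcut every arc to a single edge. The resulting *skeleton* has at most $3j$ points, counted with repetition, and length at most $2j\Delta+2\kappa c=4\kappa c$. Every point of $P$ is within $\Delta$ of its point set $N$.

The algorithm also tries all values of $c$ and all such skeletons. It discards the points farther than $\Delta$ from $N$, contracts $N$, and applies Lemma 2. The expanded multigraph has length at most $\alpha^*c+O(\Delta)$, and together with $N$ it has weight at least $w(P)$.

It remains to correct the parities at $N$. Form a graph on $N$ by joining points at distance at most $4\Delta$. Every edge of the multigraph has length at most $2\Delta$, and every point is within $\Delta$ of $N$. Hence points of $N$ that are connected in the multigraph are also connected in this graph.

Each component of the graph on $N$ therefore contains an even number of odd points, and a subforest of length at most $3j\cdot4\Delta$ corrects all parities. Splice the Eulerian components into the skeleton. The total length is at most $(\alpha^*+O(\kappa))c\le\tau c$.

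We return the heaviest candidate with the required ends and length at most $\gamma'b$. □

## 4 An LMP algorithm

In Sections 4.1 and 4.2 we fix a small rational $\varepsilon>0$ and a budget $b\ge1$. We discard all points with $2d(o,v)>b$.

We also fix a vector $y\in[0,1]^V$ with $y_o=1$, and number the points $0=o,1,\dots,n-1$ so that $y_0\ge y_1\ge\cdots$. The *top* of a walk $C$ is its point of smallest number, and $C^\circ$ is the set of its other points. Closed walks are read from their top.

### 4.1 Covering by tame walks

**Lemma 4.** *Let $K\ge3$. For every tour $T$ there are $(2K+4)$-tame closed walks $C_1,\dots,C_s$, of total length at most $\frac{K+1}{K-2}c(T)$, such that every point $v\ne o$ of $T$ lies in some $C_i^\circ$.*

*Proof.* While the current tour is not $K$-tame, take a subwalk $W$ with $c(W)>K\operatorname{diam}(W)$ and with the fewest edges. Let it run from $u$ to $v$, and let $g$ be its top. Output $W$ closed by the edge $vu$, and replace $W$ in the tour by $u,g,v$.

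The walk $W$ has more than three edges, so the process ends. We then output the remaining tour. Every point that disappears is a non-top point of the walk just output.

Each step outputs length at most $(1+1/K)c(W)$ and shortens the tour by at least $(1-2/K)c(W)$. This gives the length bound.

Read from $u$, an output walk is a $K$-tame walk followed by at most two edges, so it is $(K+2)$-tame. Read from its top, each subwalk consists of at most two subwalks of the former reading. □

**Lemma 5.** *One can efficiently find closed walks $C$ with multipliers $0<x_C\le y_{\operatorname{top}(C)}$, and a vector $q\in[0,b]^V$ of multiples of $\varepsilon b/n$ with $q_o=0$, such that*
$$\sum_{C:\,v\in C^\circ}x_C\ge y_v\quad(v\ne o),\qquad \sum_Cx_C\,c(C)\le q\cdot y+2\varepsilon b,$$
*and $q(T^*)\le(1+\varepsilon)^2b$ for every tour $T^*$ of length at most $b$.*

*Proof.* Choose $K$ with $(K+1)/(K-2)\le1+\varepsilon$. Consider the constraints $q\ge0$, $q_o=0$, and $q(C^\circ)\le c(C)$ for all closed walks $C$.

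We test a vector $q$ as follows. First check $q\ge0$ and the round trip constraints $q_v\le2d(o,v)$. Then, for every point $i$ and every budget up to $2b$, run the algorithm of Lemma 3(i) for $(2K+4)$-tame walks. Use the ends $(i,i)$, weights $q_v$ for $v>i$, and zero weights elsewhere. Shortcut the points $v<i$ from the result. If one of these walks violates its constraint, report it; otherwise accept $q$.

An accepted $q$ satisfies $q(C^\circ)\le(1+\varepsilon)c(C)$ for every $(2K+4)$-tame closed walk of length at most $2b$. By Lemma 4, $q(T^*)\le(1+\varepsilon)^2b$.

For $Z=\varepsilon b,2\varepsilon b,\dots$, add the constraint $q\cdot y\ge Z$ and run the ellipsoid method with this test, as in [10, 16]. Each run either finds an accepted vector or lists polynomially many constraints that are jointly infeasible. The second outcome occurs at the latest when $Z>nb$.

Consider the first $Z$ for which it occurs. By linear programming duality, the listed walks and the round trips support a fractional cover $x$ of $y$ with cost less than $Z$. Capping $x_C$ at $y_{\operatorname{top}(C)}$ preserves the cover.

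The previous run accepted a vector $q$ with $q\cdot y\ge Z-\varepsilon b$; if there was no previous run, take $q=0$. Rounding $q$ down to multiples of $\varepsilon b/n$ loses at most another $\varepsilon b$. □

### 4.2 Eliminating the points

Fix a rational $t$ with $\ln2\le t\le\min\{1,\ln2+\varepsilon\}$. We eliminate the points from the last to the first. Each eliminated point $v$ receives a *price* $m_v$, and may later become *owned* by one bought walk. Every remaining point $i$ has a balance $\sigma_i$, and every pair of remaining points has a reduced length.

**Algorithm 2 (Buy and Eliminate (BE))** *Start with $\sigma=\pi$, $m_0=0$ and $\ell_{n-1}=2d$. All walks of Lemma 5 are undecided. For $i=n-1,\dots,0$:*

1. *Decide in turn each walk $C$ with top $i$. Buying $C$ makes it the owner of the unowned points of $C^\circ$, and adds their total price minus $c(C)$ to $\sigma_i$. Buy $C$ if this gives a strictly larger value of the potential $\Psi$ below than discarding it.*
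2. *If $i>0$, let $a(i)<i$ minimize $\ell_i(a(i),i)$. Put $m_i=\min\{\sigma_i,\ell_i(a(i),i)\}$ and add $\sigma_i-m_i$ to $\sigma_{a(i)}$. Eliminate $i$, and for $j,k<i$ set*
$$\ell_{i-1}(j,k)=\min\{\ell_i(j,k),\ \ell_i(j,i)+\ell_i(i,k)-m_i\}.$$

The potential is
$$\Psi=\sum_{i\text{ remaining}}y_i\sigma_i+\frac12\sum_{v\text{ eliminated}}y_vm_v+\sum_{\substack{v\text{ eliminated}\\ \text{and unowned}}}y_vm_v(1-f_v)-t\sum_{C\text{ undecided}}x_C\,c(C).$$
Here $f_v$ is the product of $\max\{0,\,1-tx_C/y_v\}$ over the undecided walks with $v\in C^\circ$. Terms with $y_v=0$ are omitted.

A walk is bought only if it increases $\sigma_i$. Hence balances, prices and reduced lengths stay nonnegative. Also $m_v\le2d(o,v)\le b$.

**Lemma 6.** *Every tour $T^*$ satisfies $m(T^*)\le2c(T^*)$. Moreover, one can efficiently construct a tour of profit at least*
$$\pi\cdot y-\tfrac12\,m\cdot y-t\sum_Cx_C\,c(C).$$

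*Proof. The prices.* Shortcut $T^*$ at each point as it is eliminated. Its reduced length starts at $2c(T^*)$, never increases, and ends at zero. It falls by at least $m_i$ when a point $i$ of $T^*$ is eliminated. This proves the first claim.

*The potential never decreases.* When $i$ is eliminated, all walks with $i\in C^\circ$ are undecided, so $f_i\le e^{-t}\le1/2$. The change in $\Psi$ is
$$(y_{a(i)}-y_i)(\sigma_i-m_i)+y_im_i\left(\tfrac12-f_i\right)\ge0 .$$

For a decision on a walk $C$ with top $i$, imagine buying it with probability $\theta=tx_C/y_i\le1$. The terms containing $c(C)$ cancel in expectation. For an unowned $v\in C^\circ$, let $f'_v$ be the value after the decision. The terms containing $m_v$ change in expectation by $m_v$ times
$$\theta\bigl(y_i-y_v(1-f'_v)\bigr)-y_v(f'_v-f_v)\ \ge\ \theta y_if'_v-tx_Cf'_v=0,$$
where we used $y_v\le y_i$. So the better decision does not decrease $\Psi$.

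Initially $\Psi=\pi\cdot y-t\sum_Cx_Cc(C)$, and finally $\Psi=\sigma_0+\frac12m\cdot y$. It remains to construct a tour of profit at least $\sigma_0$.

*Restoring the points.* For an owned point $v$, let $r(v)<v$ be the top of its owner. Conditions on $r(v)$ are read as false when $v$ is unowned. The last value of $\sigma_i$ is
$$\sigma_i=\pi_i+\sum_{v:\,a(v)=i}(\sigma_v-m_v)+\sum_{v:\,r(v)=i}m_v-\sum_{\substack{C\text{ bought}\\ \operatorname{top}(C)=i}}c(C). \tag{6}$$

For $i=0,1,\dots,n-1$ we maintain a set $U\subseteq\{0,\dots,i\}$ and a multiset $E$ of edges on $U$. We require that $U$ be connected by $E$ together with the *links* $\{v,r(v)\}$ that have both points in $U$. The value of this state is
$$\pi(U)-\ell_i(E)-\sum_{\substack{C\text{ bought}\\ \operatorname{top}(C)\in U}}c(C)+\sum_{\substack{v>i\\ a(v)\in U}}(\sigma_v-m_v)+\sum_{\substack{v>i\\ r(v)\in U}}m_v .$$
We begin with $U=\{0\}$ and $E=\emptyset$, of value $\sigma_0$.

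Consider the passage from $i-1$ to $i$. By (6), adding $i$ to $U$ changes the terms other than the edge lengths by at least $0$ if $r(i)\in U$, and by at least $m_i$ otherwise.

Say that an edge $jk\in E$ *passes through* $i$ if $\ell_{i-1}(j,k)<\ell_i(j,k)$. Both halves $ji$ and $ik$ have $\ell_i$-length at least $m_i$, so each has $\ell_i$-length at most $\ell_{i-1}(j,k)$. Once $i$ is connected to the structure, such an edge can be replaced by one of its halves at no cost. Indeed, if deleting $jk$ leaves two components, we keep the half that joins them.

There are four possibilities, considered in order.

1. If $r(i)\in U$, add $i$, which is connected by its link. Replace each edge through $i$ by a half.
2. If some edge passes through $i$, add $i$ and subdivide that edge, at cost $m_i$. Replace the other such edges by halves.
3. If $a(i)\in U$ and $\sigma_i>m_i$, add $i$ and the edge to $a(i)$, whose reduced length is $m_i$.
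4. Otherwise leave $U$ and $E$ unchanged.

In every case connectivity is preserved and the value does not decrease.

At the end, take two copies of $E$ and all bought walks with top in $U$. Every link is realized by one of these walks, so the multigraph is connected and Eulerian. Since $\ell_{n-1}=2d$, its profit is at least the final value, and hence at least $\sigma_0$. □

### 4.3 The off-line results

**Lemma 7.** *For every rational $\alpha>1+\ln2$ there is an $\alpha$-Lagrangian algorithm.*

*Proof.* We may cap each $\pi_v$ at $2d(o,v)$. Capped points missed by our tour can afterwards be added by round trips, which collect all the excess prize without reducing the capped profit.

Given $y$, Lemmas 5 and 6 produce a tour and the vector $g=\pi-m/2-tq$, with $g_o=0$ and $|g_v|\le2b$. Let $\chi$ be the incidence vector of any tour $T^*$ of length at most $b$. Then
$$\text{profit}\ge g\cdot y-2\varepsilon b,\qquad g\cdot\chi\ge\pi(T^*)-\bigl(1+t(1+\varepsilon)^2\bigr)b. \tag{7}$$

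We choose $y$ by on-line gradient ascent [21]. Start from the incidence vector of $\{o\}$. Repeatedly replace $y$ by the projection $y'$ of $y+\eta g$ onto $[0,1]^V$, where $\eta=\varepsilon/(4nb)$. Each step satisfies
$$\|y'-\chi\|^2\le\|y-\chi\|^2-2\eta\,g\cdot(\chi-y)+4\eta^2nb^2 .$$
Over $N=\lceil4n^2/\varepsilon^2\rceil$ steps, the average of $g\cdot(\chi-y)$ is therefore at most $n/(2\eta N)+2\eta nb^2\le\varepsilon b$.

By (7), the best tour found has profit at least $\pi(T^*)-(1+t(1+\varepsilon)^2+3\varepsilon)b$. All the vectors $g$ have a common denominator of polynomial bit length, so the computation is efficient. Take $\varepsilon$ small enough. □

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that, given a symmetric metric and prizes $\pi\ge0$, returns a tour $T$ such that*
$$\pi(T)-c(T)\ge\pi(T^*)-(1+\ln2+\varepsilon)\,c(T^*)$$
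*for every tour $T^*$. Hence metric PCTSP has an LMP $(1+\ln2+\varepsilon)$-approximation with respect to the integral optimum.*

**Theorem 2.** *For every fixed $\varepsilon>0$, symmetric metric QTSP with nonnegative weights has a deterministic polynomial time $(\beta+\varepsilon)$-approximation. The same holds for any fixed number $j$ of salesmen with prescribed ends, a joint quota, and total length as the objective.*

*Proof of both theorems.* After shortcutting, the comparison tour or system has at most $n+j$ edges, with $j=1$ for a tour. The case of length zero is trivial. Otherwise try every possible length $R$ of its longest edge. Put $\mu=\varepsilon'R/(n+j)$ and replace $d$ by the integer metric $\lceil d/\mu\rceil$.

In the original units, this lengthens the comparison solution by a factor at most $1+\varepsilon'$. Its rounded length is polynomial in $n$, so we can try every budget $b$.

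For Theorem 1, apply Lemma 7 with prizes $\pi/\mu$ and keep the most profitable tour. For the LMP statement, take as prizes the penalties multiplied by $1+\ln2+\varepsilon$.

For Theorem 2, apply Lemmas 7 and 3(ii) and keep the shortest output that meets the quota. As $\alpha$ tends to $1+\ln2$, the value $\alpha^*$ tends to $\beta$. □

## 5 Application to the On-Line Quota TSP

We let the waiting time be proportional to the length of the planned tour, a device used by Ascheuer, Krumke and Rambau [2]. Let $r$ be a rational ratio guaranteed by Theorem 2.

**Algorithm 3 (Wait in Proportion (WiP))** *Whenever a request appears and the released weight is at least $Q$, compute an $r$-approximate quota tour on the released requests. Let $L(s)$ be the length of the shortest tour found by time $s$. At the first time $s$ with $L(s)\le rs$, leave the origin and follow that tour.*

**Theorem 3.** *For every fixed $\varepsilon>0$, the homing OL-QTSP in general symmetric metric spaces has a deterministic polynomial time $(1+\beta+\varepsilon)$-competitive algorithm. In particular, the ratio $2.953$ is attainable.*

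*Proof.* The requests served by the off-line optimum have all appeared by time $Z^*$, and they lie on a tour of length at most $Z^*$. Thus $L(Z^*)\le rZ^*$, and WiP leaves at some time $s\le Z^*$. It returns by time $s+L(s)\le(1+r)Z^*$. □

## 6 Conclusions

We have shown that the factor 2 of tree doubling can be beaten for the Lagrangian and quota forms of the metric TSP. This gives a polynomial time algorithm for OL-QTSP with competitive ratio below 3.

Three questions remain. First, the step from $1+\ln2$ to $\beta$ is caused entirely by Lemma 2, and we do not know whether that loss is necessary. Second, the exponents of our running times grow very rapidly with $1/\varepsilon$, so the algorithms are not practical. Finally, the best competitive ratio attainable in polynomial time for OL-QTSP is still undetermined: it lies between the lower bound 2 of [3] and $2.953$.

## References

1. S. Arora and G. Karakostas. A $2+\varepsilon$ approximation algorithm for the $k$-MST problem. *Mathematical Programming*, 107, 2006.
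2. N. Ascheuer, S.O. Krumke, and J. Rambau. Online dial-a-ride problems: Minimizing the completion time. In *STACS*, 2000.
3. G. Ausiello, M. Demange, L. Laura, and V. Paschos. Algorithms for the on-line quota traveling salesman problem. *Information Processing Letters*, 92, 2004.
4. B. Awerbuch, Y. Azar, A. Blum, and S. Vempala. New approximation guarantees for minimum-weight $k$-trees and prize-collecting salesmen. *SIAM Journal on Computing*, 28, 1998.
5. A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
6. J. Blauth, N. Klein, and M. Nägele. A better-than-1.6-approximation for prize-collecting TSP. In *IPCO*, 2024.
7. A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. In *FOCS*, 2003.
8. A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26, 1997.
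9. J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60, 2013.
10. R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20, 2002.
11. K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar. Paths, trees, and minimum latency tours. In *FOCS*, 2003.
12. S. Dezfuli, Z. Friggstad, I. Post, and C. Swamy. Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems. In *IPCO*, 2022.
13. N. Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. In *STOC*, 2005.
14. I. Gholami, M.T. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.
15. M.X. Goemans and D.P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.
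16. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
17. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.
18. H. Li. Approximating prize-collecting TSP below 1.556. arXiv:2609.24944, 2026.
19. V. Traub, J. Vygen, and R. Zenklusen. Reducing path TSP to TSP. In *STOC*, 2020.
20. A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical report, University of Virginia, 1996.
21. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
22. Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
23. Prize-collecting TSP below 3/2. arXiv:2612.37730, 2026.
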